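# Sharp speed limits for the Fletcher-Reeves and modified Liu-Storey conjugate gradient methods with exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast two conjugate gradient methods can converge with exact line search and without restarts. The limit point is assumed to be a minimizer at which the Hessian is positive definite and Lipschitz continuous. Every Fletcher-Reeves sequence converging to such a point either terminates or satisfies $\inf_k\|g_{k+1}\|/\|g_k\|>0$, so it never converges superlinearly. This carries Powell's alternative from quadratic to general functions, and it fails for every concave modulus of continuity weaker than Lipschitz. For the modified Liu-Storey method, a nonterminating sequence satisfies $\|g_k\|\geqslant e^{-Ck^2}$ if the Hessian at the limit has condition number below $3+2\sqrt2$. Neither the exponent $2$ nor the threshold $3+2\sqrt2$ can be improved.

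**Key words:** unconstrained optimization; conjugate gradient method; exact line search; superlinear convergence; lower bound

## 0 Introduction

Let $f:\mathbf R^n\to\mathbf R$, $n\geqslant2$, be differentiable with gradient $g$. A conjugate gradient method for minimizing $f$ generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{0.1}$$

where $g_k=g(x_k)$. Throughout the paper the line search is exact, in the sense that

$$\alpha_k>0,\qquad g_{k+1}^{\mathrm T}d_k=0.\tag{0.2}$$

With $y_k=g_{k+1}-g_k$, the Fletcher-Reeves (FR) formula [1] and the Liu-Storey (LS) formula [2] are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{LS}=-\frac{g_k^{\mathrm T}y_{k-1}}{g_{k-1}^{\mathrm T}d_{k-1}}.$$

Under (0.2), the conjugate descent and Dai-Yuan formulas agree with FR, and the Polak-Ribière-Polyak and Hestenes-Stiefel formulas agree with LS. Cao and Wang [3] studied the global convergence of the modified Liu-Storey (MLS) formula

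$$\beta_k^{MLS}=\frac{g_k^{\mathrm T}\left(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\right)}{\mu|g_k^{\mathrm T}d_{k-1}|-g_{k-1}^{\mathrm T}d_{k-1}},\qquad\mu>1.$$

They state that exact line search reduces it to LS. In fact it reduces to the formula of Wei, Yao and Liu [4], which in general differs from LS. This raises the question whether the modification changes the speed that the method can reach.

We recall what is known about that speed. With a restart every $n$ steps, the classical methods converge $n$-step quadratically (Cohen [5]). Superlinear convergence was once conjectured without restarts as well. Crowder and Wolfe [6] gave a counterexample. Powell [7] then proved an alternative: on a convex quadratic, with any downhill first direction, the conjugate gradient method either terminates or converges only linearly. Das Gupta, Freund, Sun and Taylor [8] obtained worst-case rates on strongly convex functions. We know of no lower bound that holds for every sequence on a general smooth function. The difficulty is that the nonquadratic terms might gradually cancel the loss of conjugacy.

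We prove the following for sequences that converge to a minimizer at which the Hessian is positive definite and Lipschitz continuous, with condition number $\kappa$.

1. An FR sequence terminates or has $\inf_k\|g_{k+1}\|/\|g_k\|>0$. If it starts and stays close to the minimizer, it stops within $n$ steps or never, and no single step gains more than a constant times what any $n$ consecutive steps gain (Theorem 2.1).
2. If $\kappa<3+2\sqrt2$, an MLS sequence terminates or has $\|g_k\|\geqslant e^{-Ck^2}$ (Theorem 2.2).
3. The Lipschitz condition, the threshold and the exponent are sharp (Theorems 3.1–3.3). The LS method obeys neither bound.

The proof regards the method as a perturbed Lanczos process, as is done in finite precision analysis [9]. It then follows the eigenvalues of a rank-two modification of the Hessian. Isospectral rank-two modifications go back to Moser [10], and the unperturbed FR recurrence is closely related to the discrete Neumann system [11].

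Section 1 describes the algorithm and the assumption. Section 2 proves the lower bounds, and Section 3 gives the examples.

## 1 The methods under exact line search

Conditions (0.1) and (0.2) give $g_k^{\mathrm T}d_k=-\|g_k\|^2$. Put

$$r_k=\|g_k\|,\quad \tau_k=\frac{r_{k+1}}{r_k},\quad q_k=(-1)^{k-1}\frac{g_k}{r_k},\quad t_k=\frac{\|d_k\|}{r_k},\quad h_k=\sqrt{t_k^2-1}.$$

Both formulas then take the form

$$\beta_{k+1}=\chi_k\tau_k^2,\qquad \chi_k=\begin{cases}1&\text{(FR)},\\ 1+q_k^{\mathrm T}q_{k+1}&\text{(MLS)},\end{cases}\tag{1.1}$$

and (0.2) yields

$$h_{k+1}=\chi_k\tau_kt_k.\tag{1.2}$$

**Algorithm**

Step 0 Choose $x_1$, and put $d_1=-g_1$ and $k=1$.

Step 1 Stop if $g_k=0$. Otherwise take $\alpha_k$ satisfying (0.2) and form $x_{k+1}$.

Step 2 If $g_{k+1}\ne0$, form $d_{k+1}$ from (0.1) and (1.1). Increase $k$ by one and return to Step 1.

We call the resulting finite or infinite sequence a *run*.

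**Assumption** The function $f$ is twice continuously differentiable near a point $x^*$ with $g(x^*)=0$. The matrix $A=\nabla^2f(x^*)$ is positive definite, and near $x^*$

$$\|\nabla^2f(x)-A\|\leqslant L\|x-x^*\|.\tag{1.3}$$

Let $\kappa$ be the condition number of $A$. Fix a closed ball $\mathcal B$ about $x^*$ on which (1.3) holds and $\frac12A\preceq\nabla^2f\preceq2A$. A run starting near $x^*$ stays in $\mathcal B$ if each line search takes the first stationary point on its ray.

The letters $C,c$ denote positive constants, and $\asymp$ means equality up to such factors. Unless stated otherwise, constants depend only on $f$ and on the bound $T$ introduced below.

Let $A_k$ be the mean of $\nabla^2 f$ on $[x_k,x_{k+1}]$, so that $y_k=\alpha_kA_kd_k$. For iterates in $\mathcal B$,

$$\frac1{\alpha_k}=\frac{d_k^{\mathrm T}A_kd_k}{r_k^2}\asymp t_k^2,\qquad \|y_k\|\leqslant\frac{Cr_k}{t_k},\qquad f(x_k)-f(x_{k+1})\geqslant\frac{cr_k^2}{t_k^2}.\tag{1.4}$$

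Also $f(x_k)-f(x^*)\asymp r_k^2\asymp\|x_k-x^*\|^2$. Hence

$$r_j\leqslant Cr_k\quad(j\geqslant k),\qquad\|A_k-A\|\leqslant Cr_k.\tag{1.5}$$

If $t_i\leqslant T$ for $l\leqslant i\leqslant k$, then $f(x_i)-f(x^*)$ decreases geometrically on these steps, so

$$r_l+\dots+r_{k+1}\leqslant Cr_l.\tag{1.6}$$

## 2 Convergence analysis of the Algorithm

The Assumption is in force throughout this section. For each step $k$ define

$$b_k=\frac{\tau_k}{\alpha_k},\qquad p_k=b_kq_{k+1},\qquad u_k=q_k^{\mathrm T}p_k,\qquad a_k=\frac1{\alpha_k}+\frac{\beta_k}{\alpha_{k-1}}.$$

We take $a_1=1/\alpha_1$ and $b_0=u_0=0$, and $p_k=0$ if $g_{k+1}=0$. Define $e_k$ by

$$Aq_k=b_{k-1}q_{k-1}+a_kq_k+p_k+e_k.\tag{2.1}$$

Finally, let $\nu_k=1$ for FR and $\nu_k=\chi_k(1-\tau_k)$ for MLS.

**Lemma 2.1** For iterates in $\mathcal B$,

$$t_k^2(1+\tau_k^2)\leqslant\frac{(\kappa+1)^2}{4\kappa}+C(|u_k|+r_k),\tag{2.2}$$

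where $C$ depends only on $f$. If also $t_{k-1},t_k\leqslant T$, or if $k=1$, then

$$u_k=\nu_{k-1}u_{k-1}+O(r_k),\qquad e_k=\begin{cases}O(r_k)&\text{(FR)},\\ u_{k-1}q_{k-1}+O(r_k)&\text{(MLS)}.\end{cases}\tag{2.3}$$

The remainders in (2.3) vanish when the steps involved lie in a region where $\nabla^2f=A$.

**Proof** We have

$$\frac{\|d_k\|^2\|A_kd_k\|^2}{(d_k^{\mathrm T}A_kd_k)^2}=\frac{t_k^2\|y_k\|^2}{r_k^2}=t_k^2(1+\tau_k^2+2\alpha_ku_k).$$

By the Kantorovich inequality and (1.5), this is at most $(\kappa+1)^2/(4\kappa)+Cr_k$. Since $\alpha_kt_k^2\leqslant C$, (2.2) follows.

Let $k\geqslant2$. From $g_k=-d_k+\beta_kd_{k-1}$ we get

$$Ag_k=-\frac{y_k}{\alpha_k}+\beta_k\frac{y_{k-1}}{\alpha_{k-1}}-(A-A_k)d_k+\beta_k(A-A_{k-1})d_{k-1}.$$

The last two terms are $O(r_k^2+\beta_kr_{k-1}^2)=O(r_k^2)$. Multiplication by $(-1)^{k-1}/r_k$ gives

$$e_k=(\chi_{k-1}-1)b_{k-1}q_{k-1}+O(r_k),$$

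which is the second formula of (2.3).

Next, (0.2) gives $g_{k+1}^{\mathrm T}g_k=\beta_ky_k^{\mathrm T}d_{k-1}$. Therefore

$$u_k=-\chi_{k-1}\frac{d_k^{\mathrm T}A_kd_{k-1}}{r_{k-1}^2}=-\chi_{k-1}\frac{d_k^{\mathrm T}y_{k-1}}{\alpha_{k-1}r_{k-1}^2}+O(r_k),$$

where we used $\|A_k-A_{k-1}\|\leqslant Cr_{k-1}$. Moreover $d_k^{\mathrm T}y_{k-1}=g_k^{\mathrm T}g_{k-1}+(\chi_{k-1}-1)r_k^2$. This equals $g_k^{\mathrm T}g_{k-1}$ for FR and $(1-\tau_{k-1})g_k^{\mathrm T}g_{k-1}$ for MLS, which proves the first formula.

For $k=1$ we have $u_1=0$ and $e_1=(A-A_1)q_1$. ∎

The remainders in (2.3) are $O(r_k)$ even when $r_k$ is far smaller than $r_{k-1}$. This is what the Lipschitz condition provides.

**Lemma 2.2** Let $X_k=t_k+h_k$. The MLS method satisfies

$$X_k^{-1}\leqslant\chi_kt_k\leqslant X_k,\qquad \nu_kX_{k+1}\leqslant X_k.\tag{2.4}$$

For iterates in $\mathcal B$ it also satisfies $t_{k+1}\leqslant C$, where $C$ depends only on $f$.

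**Proof** Since $g_{k+1}\perp d_k$, we have $|q_k^{\mathrm T}q_{k+1}|\leqslant h_k/t_k$. Together with $t_k-h_k=X_k^{-1}$, this gives the bounds on $Z=\chi_kt_k$. By (1.2), $t_k\nu_k=Z-h_{k+1}$. Hence

$$t_k\nu_kX_{k+1}=ZX_{k+1}-\frac{X_{k+1}^2-1}2\leqslant\frac{Z^2+1}2\leqslant\frac{X_k^2+1}2=t_kX_k.$$

Finally, $\chi_k=\frac12\|q_k+q_{k+1}\|^2\leqslant2\|y_k\|^2/r_k^2\leqslant C/t_k^2$. So (1.2) and (1.5) bound $h_{k+1}$. ∎

Call a run *regular from step $l$* if, for all $k\geqslant l$, it has $x_k\in\mathcal B$ and $t_k\leqslant T$, and in the MLS case also $|1-\tau_k|\geqslant1/T$. On such steps $b_k\asymp\tau_k$ and, by (2.4), $|\nu_k|\asymp1$. The numbers $a_{k+1}$ and $b_k$ are bounded.

**Lemma 2.3** Consider FR, or MLS with $\kappa<3+2\sqrt2$. There are $\varepsilon,T>0$ such that a run with $x_k\in\mathcal B$ for $k\geqslant l$ and $r_l+|u_l|\leqslant\varepsilon$ is regular from step $l$.

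**Proof** The condition $\kappa<3+2\sqrt2$ means that $(\kappa+1)^2/(4\kappa)<2$. By (2.2) we can choose $\sigma,T>0$ so that $|u_k|,r_k\leqslant\sigma$ imply $t_k\leqslant T$ and, for MLS, $\tau_k\leqslant1-1/T$. For small $\varepsilon$, (1.5) gives $r_k\leqslant\sigma$ for all $k\geqslant l$.

Suppose that $|u_i|\leqslant\sigma$ for $l\leqslant i\leqslant k$ and that step $k+1$ exists. Then $t_{k+1}\leqslant C$ by (1.2). By (2.4) in the MLS case, and trivially for FR, each product $\nu_i\cdots\nu_k$ with $i\geqslant l$ lies in $[0,2T]$. So (2.3) and (1.6) give

$$|u_{k+1}|\leqslant2T|u_l|+Cr_l\leqslant\sigma$$

if $\varepsilon$ is small. Induction finishes the proof. ∎

We now introduce the quantity that controls the speed. With eigenvalues in increasing order, let

$$M_k=A-2(q_kp_k^{\mathrm T}+p_kq_k^{\mathrm T}),\qquad\delta_k=\max_i|\lambda_i(M_k)-\lambda_i(A)|,\qquad E_k=\delta_k+r_{k+1},$$

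and let $M_0=A$. Taking traces and using Weyl's inequality, we find

$$\frac4n|u_k|\leqslant\delta_k\leqslant4b_k.\tag{2.5}$$

**Lemma 2.4** Let a run be regular from step $l$, and let $k>l$ or $k=l=1$. For FR,

$$|\delta_k-\delta_{k-1}|\leqslant Cr_k.\tag{2.6}$$

For both methods,

$$\delta_{k-1}\leqslant C(\delta_k+r_k),\tag{2.7}$$

$$\|e_k\|\leqslant CE_{k-1},\qquad E_k\leqslant CE_{k-1},\qquad b_kE_{k-1}\leqslant CE_k.\tag{2.8}$$

**Proof** Write $q=q_k$, $p=b_{k-1}q_{k-1}$, $S=I-2qq^{\mathrm T}$, $P=I-qq^{\mathrm T}$ and $[v]=qv^{\mathrm T}+vq^{\mathrm T}$. Then $M_{k-1}=A-2[p]$ and $M_k=A-2[p_k]$. Direct multiplication gives

$$SAS=A-2[PAq],\qquad S[p]S=-[p-2u_{k-1}q].$$

By (2.1), $PAq=p+p_k-(u_{k-1}+u_k)q+Pe_k$. Consequently

$$SM_{k-1}S=M_k-2\big[(u_{k-1}-u_k)q+Pe_k\big].$$

Since $S$ is an orthogonal reflection, Weyl's inequality gives

$$|\delta_k-\delta_{k-1}|\leqslant4\big(|u_k-u_{k-1}|+\|e_k\|\big).$$

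For FR, (2.3) now gives (2.6).

For both methods the right side is at most $C(|u_{k-1}|+r_k)$. Since $|\nu_{k-1}|\geqslant c$, it is also at most $C(|u_k|+r_k)$. With (2.5), these bounds give $\delta_k\leqslant C(\delta_{k-1}+r_k)$ and (2.7). Then (2.8) follows from (2.3), (2.5), (1.5) and $b_kr_k\asymp r_{k+1}$. ∎

By (2.5), one fast step makes $\delta_k$ small. The next lemma is a converse for $n$ consecutive steps.

**Lemma 2.5** Suppose that $a_k$ and $b_k$ are bounded and that (2.8) holds at every step of a run. Then

$$b_{k-n+1}\cdots b_k\leqslant CE_k\qquad(k\geqslant n),$$

where $C$ depends only on $A$ and on the constants in these hypotheses.

**Proof** For $i\leqslant j$ put $\pi_{ij}=\pi_{ji}=b_i\cdots b_{j-1}$, with $\pi_{ii}=1$. The last two inequalities of (2.8) give

$$\pi_{ij}E_{i-1}\leqslant CE_{j-1}\qquad(|i-j|\leqslant n).\tag{2.9}$$

Let $J$ be the symmetric tridiagonal matrix, indexed by the steps of the run, with diagonal $a_i$ and off-diagonal $b_i$. For $0\leqslant s\leqslant n$ we have $|(J^s)_{ij}|\leqslant C\pi_{ij}$. This entry is zero if $|i-j|>s$, and it equals $\pi_{ij}$ if $|i-j|=s$. Iterating (2.1) and using (2.8) and (2.9), we obtain

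$$A^sq_j-\sum_i(J^s)_{ij}q_i=\sum_{s'=0}^{s-1}A^{s-1-s'}\sum_i(J^{s'})_{ij}e_i=O(E_{j-1}).\tag{2.10}$$

We claim that

$$\pi_{ij}|q_i^{\mathrm T}q_j|\leqslant CE_{j-1}\qquad(1\leqslant j-i\leqslant n).\tag{2.11}$$

Let $0\leqslant m<n$, and assume (2.11) for all pairs with $1\leqslant j-i\leqslant m$. Consider a pair $(k-m,k+1)$, and write $q=q_{k+1}$ and $p=b_kq_k$. Take inner products in (2.10). Use the induction hypothesis, together with $b_kE_{k-1}\leqslant CE_k$ and $b_k\pi_{ik}\leqslant C\pi_{i,k+1}$. For $0\leqslant s\leqslant m$ this gives

$$\begin{aligned}q^{\mathrm T}A^sq&=(J^s)_{k+1,k+1}+O(E_k),\\ p^{\mathrm T}A^sp&=b_k^2(J^s)_{kk}+O(E_k),\\ q^{\mathrm T}A^sp&=b_k(J^s)_{k+1,k}+\mathbf 1_{\{s=m\}}\,\pi_{k-m,k+1}\,q_{k-m}^{\mathrm T}q_{k+1}+O(E_k).\end{aligned}\tag{2.12}$$

The extra term in the last line comes from the only pair whose indices differ by $m+1$.

With $R=(zI-A)^{-1}$, the determinant formula for a rank-two update reads

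$$\frac{\det(zI-M_k)}{\det(zI-A)}=(1+2q^{\mathrm T}Rp)^2-4(q^{\mathrm T}Rq)(p^{\mathrm T}Rp).$$

In the expansion at infinity, the coefficient of $z^{-m-1}$ is $4I_m$, where

$$I_m=q^{\mathrm T}A^mp+\sum_{s+s'=m-1}\Big((q^{\mathrm T}A^sp)(q^{\mathrm T}A^{s'}p)-(q^{\mathrm T}A^sq)(p^{\mathrm T}A^{s'}p)\Big).$$

This coefficient is a polynomial in the eigenvalues of $M_k$, which are bounded, and it vanishes when they equal those of $A$. Thus $|I_m|\leqslant C\delta_k$.

Apply the same formula to $J$, or to a large finite section of $J$. Replace $q$ by the $(k+1)$st coordinate vector and $p$ by $b_k$ times the $k$th. The update now only reverses the sign of the two entries $b_k$. This is a similarity transformation by a diagonal matrix with entries $\pm1$, so the corresponding $I_m$ is zero. Subtracting the two expressions for $I_m$ and using (2.12), we obtain (2.11) for the pair $(k-m,k+1)$. The claim follows.

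The lemma is trivial if $g_{k+1}=0$. Otherwise the $n+1$ unit vectors $q_{k-n+1},\dots,q_{k+1}$ have a singular Gram matrix. So some pair $i<j$ among them has $|q_i^{\mathrm T}q_j|\geqslant1/n$, and (2.11) gives $\pi_{ij}\leqslant CE_{j-1}$. Multiply by $\pi_{j,k+1}$, apply (2.9), and multiply by the bounded factor $\pi_{k-n+1,i}$. ∎

On regular steps, Lemma 2.5 says that $r_{k+1}/r_{k+1-n}\leqslant C(\delta_k+r_{k+1})$. When $r_{k+1-n}$ is small, the last term can be absorbed on the left. Together with (2.5), this gives

$$c\,\frac{r_{k+1}}{r_{k+1-n}}\leqslant\delta_k\leqslant C\tau_k.\tag{2.13}$$

We use (2.13) in two situations.

* For a run that is regular from step 1 and has small $r_1$, it holds for all $k\geqslant n$ with uniform constants.
* For an infinite run that is regular from some step, it holds for all large $k$ with constants depending on the run. Indeed $r_k\to0$ by (1.6), and every $E_k$ is positive, so a larger constant covers the finitely many early steps in (2.8).

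**Theorem 2.1** Suppose that the Assumption holds, and consider the FR method.

(a) Every infinite run converging to $x^*$ satisfies

$$\inf_k\frac{\|g_{k+1}\|}{\|g_k\|}>0.$$

(b) There are $\varepsilon,C>0$, depending only on $f$, with the following property. A run in $\mathcal B$ with $\|g_1\|\leqslant\varepsilon$ either stops within $n$ steps, or is infinite and satisfies

$$\frac{\|g_{j+n}\|}{\|g_j\|}\leqslant C\,\frac{\|g_{k+1}\|}{\|g_k\|}\qquad\text{for all }j,k\geqslant1.$$

**Proof** (a) Suppose that $\liminf\tau_k=0$. If $\tau_k\leqslant\frac12$, then $\|y_k\|\geqslant r_k/2$. For large such $k$, (1.4) gives $t_k\leqslant C$, and hence $|u_k|\leqslant b_k\leqslant C\tau_k$. By Lemma 2.3 the run is regular from some step.

For large $k$, (2.13) gives $\delta_k>0$, and with (2.6) it gives

$$|\delta_{k+1}-\delta_k|\leqslant Cr_{k+1}\leqslant Cr_{k+1-n}\,\delta_k.\tag{2.14}$$

Since $\sum r_k<\infty$ by (1.6), $\delta_k$ has a positive limit. This contradicts $\delta_k\leqslant C\tau_k$.

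(b) Since $u_1=0$, the run is regular from step 1 by Lemma 2.3. Suppose that $g_{n+1}\ne0$. Then $\delta_n>0$, and (2.14) holds from $k=n$ onwards. As $\sum r_k\leqslant C\varepsilon$, a small $\varepsilon$ ensures that

$$\tfrac12\delta_n\leqslant\delta_k\leqslant2\delta_n\qquad(k\geqslant n).$$

A last step would have $\delta_k=0$, so the run is infinite.

For $k\geqslant n$ we have $\delta_n\leqslant2\delta_k\leqslant C\tau_k$. For $k<n$, (2.6) and (1.5) give $\delta_n\leqslant\delta_k+Cr_{k+1}\leqslant C\tau_k$. Finally, (2.13) gives $r_{j+n}/r_j\leqslant C\delta_{j+n-1}\leqslant2C\delta_n$. ∎

**Theorem 2.2** Suppose that the Assumption holds, and consider the MLS method.

(a) Let an infinite run converge to $x^*$. If $\kappa<3+2\sqrt2$, or if $\liminf|1-\tau_k|>0$, then there are $c,C>0$, depending on the run, such that

$$\frac{\|g_{k+1}\|}{\|g_k\|}\geqslant c^k,\qquad\|g_k\|\geqslant e^{-Ck^2}\qquad(k\geqslant1).$$

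(b) If $\kappa<3+2\sqrt2$, every run in $\mathcal B$ with sufficiently small $\|g_1\|$ stops within $n$ steps or is infinite.

**Proof** (a) We may assume that $\liminf\tau_k=0$. The run is then regular from some step. Under the first hypothesis this follows as in Theorem 2.1(a), and under the second it follows from Lemma 2.2. For large $k$, (2.7) and (2.13) give

$$0<\delta_k\leqslant C\delta_{k+1}+Cr_{k+1-n}\delta_k\leqslant C\delta_{k+1}+\tfrac12\delta_k.$$

So $\delta_{k+1}\geqslant c\delta_k$. By (2.13), $\tau_k\geqslant c^k$ for all $k$ after decreasing $c$. Multiplying these bounds gives the estimate for $\|g_k\|$.

(b) The run is regular from step 1. If $g_{n+1}\neq0$, then $\delta_n>0$, and the inequality $\delta_{k+1}\geqslant c\delta_k$ holds from $k=n$ onwards. So there is no last step. ∎

**Remark** Since $\|g_k\|\asymp\|x_k-x^*\|$, Theorem 2.1(a) excludes Q-superlinear, multistep superlinear and R-superlinear convergence. It also covers the conjugate descent and Dai-Yuan methods. Under its hypotheses, Theorem 2.2(a) excludes every R-order greater than one, and in particular $n$-step quadratic convergence.

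## 3 Examples showing sharpness

The examples add small cutoff functions to a quadratic. This is a standard device; see [12] for a recent use with BFGS. Below, $\{\eta_k\}$ is an arbitrary positive sequence.

**Theorem 3.1** Let $\omega$ be continuous, increasing and concave on $[0,\infty)$, with $\omega(0)=0$ and $\omega(s)/s\to\infty$ as $s\downarrow0$. For each of FR and MLS there is a uniformly convex $f\in C^2(\mathbf R^n)$ with $A=I$ and

$$\|\nabla^2f(x)-\nabla^2f(y)\|\leqslant\omega(\|x-y\|)$$

that has an infinite run converging to its minimizer with $\tau_k\leqslant\eta_k$ for every $k$.

**Proof** Fix a small $\sigma>0$, and let $r_1=1$. Choose $r_2,r_3,\ldots>0$ successively so small that the ratios $\tau_k$ decrease and, with $\tau_0=\tau_1$,

$$\tau_k\leqslant\min\{\eta_k,\sigma\},\qquad\tau_{k-1}\leqslant\sigma2^{-k}\omega(r_k).$$

This is possible because $\omega(s)/s\to\infty$. Choose $g_1$ of length 1. Then recursively choose $g_{k+1}\perp d_k$ of length $r_{k+1}$, where $d_k$ is given by (0.1) and (1.1). By (1.2), $t_k\leqslant2$.

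Put $x_k=-\sum_{j\geqslant k}d_j$ and $v_k=g_k-x_k=g_k+d_k-x_{k+1}$. Then $\|v_k\|\leqslant C\tau_{k-1}r_k$. Let $\varphi$ be smooth, equal to 1 near 0, and supported in the ball of radius $\frac14$. Define

$$\zeta_k(x)=\varphi\Big(\frac{x-x_k}{r_k}\Big)v_k^{\mathrm T}(x-x_k),\qquad f(x)=\frac12\|x\|^2+\sum_k\zeta_k(x).$$

The supports are disjoint and avoid 0. We have $\|\nabla^2\zeta_k\|\leqslant C\tau_{k-1}$, and concavity of $\omega$ gives

$$\|\nabla^2\zeta_k(x)-\nabla^2\zeta_k(y)\|\leqslant C\tau_{k-1}\min\Big\{1,\frac{\|x-y\|}{r_k}\Big\}\leqslant C\sigma2^{-k}\omega(\|x-y\|).$$

So the series converges in $C^2$, and for small $\sigma$ the function $f$ has the stated properties, with minimizer 0. Since $\nabla f(x_k)=g_k$, the sequence is a run with $\alpha_k=1$. ∎

**Theorem 3.2** Let $\kappa>3+2\sqrt2$. There is a uniformly convex $f\in C^\infty(\mathbf R^2)$ with $A=\operatorname{diag}(1,\kappa)$ that has an infinite MLS run converging to its minimizer with $\tau_k\leqslant\eta_k$ for infinitely many $k$.

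**Proof** Start with $f_0=\frac12x^{\mathrm T}Ax$ and a point $x_1$ off the axes. This run has two steps.

Suppose that $f_j$ is smooth, uniformly convex and equal to $f_0$ near 0, and that its run has $N\geqslant2$ steps. Choose a smooth $\zeta$ with $\nabla\zeta(x_N)=g_N$ whose compact support avoids $0,x_1,\dots,x_{N-1}$. For $f_j+s\zeta$ with small $s>0$, the points $x_1,\dots,x_N$ are unchanged. The direction $d_N$ becomes parallel to $-g_N+(1+s)\beta_Nd_{N-1}$, where $\beta_N>0$. So $x_{N+1}\ne0$, and $x_{N+1}\to0$ as $s\to0$. For small $s$, all later steps lie in the quadratic region.

*Claim.* There are arbitrarily small $s>0$ for which the run is finite.

Given the claim, put $f_{j+1}=f_j+s\zeta$, with such an $s\leqslant1$ so small that $\tau_N\leqslant\eta_N/2$ and $\|s\zeta\|_{C^{j+2}}\leqslant2^{-j-3}$. The limit $f$ is smooth and uniformly convex, with bounded Hessian. Each gradient is rescaled at most once, by a factor in $[1,2]$, so the limiting run is infinite and has the required ratios. It converges by Lemma 2.2 and (1.4), whose proofs use only the two-sided Hessian bounds.

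To prove the claim, suppose that all runs with $0<s<s_0$ are infinite. Quantities with a fixed index are then continuous in $s$. Let $\rho_k=d_k^{\mathrm T}Ad_k/\|d_k\|^2$. In the plane $|q_k^{\mathrm T}q_{k+1}|=h_k/t_k$. So for $k>N$, (1.2) and (2.3) give

$$\chi_k|u_k|=\rho_kh_kh_{k+1},\qquad \rho_{k+1}h_{k+2}=\chi_{k+1}|1-\tau_k|\,\rho_kh_k.\tag{3.1}$$

All these $h_k$ are positive, so $\tau_k\ne1$.

Let $\psi(d)$ be the tangent of the angle between $d$ and $Ad$. For $d=(1,z)$ it equals $(\kappa-1)|z|/(1+\kappa z^2)$, whose maximum $(\kappa-1)/(2\sqrt\kappa)$ exceeds 1. Fix $K$ strictly between 1 and this maximum. The lines with $\psi<K$ form two disjoint open arcs, $W_1$ around the first axis and $W_2$ around the second. There is $\Lambda>1$ such that every Rayleigh quotient on $W_2$ is at least $\Lambda$ times every one on $W_1$.

We first let $s\to0$ with $k$ fixed. Suppose that $h_k\to0$ and that the line of $g_k$ tends to a line $\xi$, as is the case for $k=N+1$. By continuity and two-step termination on quadratics,

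$$\tau_k,\ h_{k+1}\to\psi(\xi),\qquad\tau_{k+1},\ h_{k+2}\to0,$$

and the lines of $d_{k+1}$ and $g_{k+2}$ tend to $(A\xi)^\perp$ and $A\xi$. If $\xi$ is an axis, the same statements follow from (1.2). Now $A^i\xi$ tends to an axis as $i\to\infty$. Hence we can fix $l>N$ such that, in the limit $s\to0$,

* $\tau_k<1$ for all $k\geqslant l$;
* the lines of $d_l,d_{l+1},d_{l+2},\dots$ lie in $W_1,W_2,W_1,\dots$;
* $X_l<\sqrt\Lambda$ and $u_l=0$.

As $\tau_k$ never equals 1, we have $\tau_k<1$ for all $k\geqslant l$ and all $s<s_0$. By (2.3) and (2.4), $|u_k|\leqslant X_l|u_l|$. So by (3.1), $\sigma=\sup_{k\geqslant l}(h_kh_{k+1})^{1/2}$ tends to 0 with $s$.

Resolving $y_k$ along and across $d_k$ gives $\psi(d_k)\leqslant h_k+\tau_kt_k$. Let $k>l$. If $h_k\leqslant\sigma$, this bound is at most $1+2\sigma$. Otherwise $h_{k-1},h_{k+1}\leqslant\sigma$, and (1.2) and (2.4) give

$$h_k\leqslant X_{k-1}\leqslant1+2\sigma,\qquad\tau_k\leqslant h_{k+1}X_k=O(\sigma).$$

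In both cases $\psi(d_k)\leqslant1+O(\sigma)$. After decreasing $s_0$, all the lines of $d_k$ with $k\geqslant l$ therefore lie in $W_1\cup W_2$. By continuity in $s$ they alternate between the two arcs.

Now fix $s$ so small that $X_l<\sqrt\Lambda$. We have

$$\chi_{k+1}(1-\tau_k)\leqslant(1+h_{k+1})(1-\tau_k)\leqslant(1+\tau_kX_k)(1-\tau_k)\leqslant X_k.$$

For even $k-l$, (3.1) gives $h_{k+2}\leqslant X_kh_k/\Lambda$, and by induction $h_{k+2}\leqslant h_k/\sqrt\Lambda$. For odd $k-l$ it follows that $h_{k+1}\to0$, so $\chi_{k+1}\to1$ and $\tau_k\to0$. Then (3.1) gives $h_{k+2}\geqslant(\Lambda-o(1))h_k$ along these indices. This contradicts the boundedness of $t_k$ in Lemma 2.2, and proves the claim. ∎

**Remark** For LS the same construction works for every $\kappa>1$. Rescaling $g_N$ again changes the line of $d_N$. The claim is immediate, because $d_{N+2}^{\mathrm T}y_{N+1}=0$ forces termination within two steps in the quadratic region. Thus LS obeys neither Theorem 2.1 nor Theorem 2.2.

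**Theorem 3.3** There is a uniformly convex $f\in C^\infty(\mathbf R^3)$ with $\kappa=3$ that has an infinite MLS run with $\log\|g_k\|=-(c+o(1))k^2$ for some $c>0$.

**Proof** We first work with $\frac12x^{\mathrm T}Ax$, where $A=\operatorname{diag}(2,3,6)$, and allow the start

$$g_1=\xi,\qquad d_1=-\xi+hv.$$

Here $\xi,v$ are orthonormal and $\xi$ has positive coordinates. Since $g_1^{\mathrm T}d_1=-r_1^2$, the identities (2.3) remain valid for $k\geqslant2$. For $h=0$ this is the linear conjugate gradient method. Then $q_1,q_2,q_3$ are orthonormal, $g_4=0$, and $0<\tau_1,\tau_2<1$ by (2.2).

Write $\doteq$ for equality up to $O(h^2)$, and put $w_k=q_k^{\mathrm T}Ap_k-b_k^2$. From $p_1=A\xi-hAv-(d_1^{\mathrm T}Ad_1)\xi$ we get

$$u_1\doteq h\,v^{\mathrm T}A\xi,\qquad w_1\doteq h\,v^{\mathrm T}A^2\xi.$$

For $k=2,3$, multiply (2.1) by $p_k$ and by $p=b_{k-1}q_{k-1}$. This gives

$$w_k=\chi_{k-1}p^{\mathrm T}p_k+a_ku_k,\qquad w_{k-1}=p^{\mathrm T}p_k+(a_k+b_{k-1})u_{k-1}.$$

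Both $\chi_{k-1}-1$ and $p^{\mathrm T}p_k$ are $O(h)$. With (2.3) we obtain

$$u_k\doteq(1-\tau_{k-1})u_{k-1},\qquad w_k-w_{k-1}\doteq\big(a_k+\alpha_{k-1}^{-1}\big)(u_k-u_{k-1}).$$

Hence $u_3\doteq m_0u_1$ and $w_3-w_1\doteq\Theta(\xi)(u_3-u_1)$, where, evaluated at $h=0$,

$$m_0=(1-\tau_1)(1-\tau_2),\qquad\Theta(\xi)=\frac{\tau_1(a_2+\alpha_1^{-1})+(1-\tau_1)\tau_2(a_3+\alpha_2^{-1})}{\tau_1+(1-\tau_1)\tau_2}.$$

If $\xi$ approaches a coordinate plane away from the axes, then $\tau_2\to0$ and $\Theta$ tends to the trace of $A$ on that plane. Two of these traces are 5 and 9. So we can fix $\xi$ with $\Theta(\xi)=6$.

At $h=0$ we have $q_3^{\mathrm T}\xi=q_3^{\mathrm T}A\xi=0$ and $q_3^{\mathrm T}A^2\xi=b_1b_2>0$. The coordinatewise product of $q_3$ and $\xi$ is therefore a positive multiple of $(3,-4,1)$. With $D=\operatorname{diag}(1,1,-1)$, the numbers $q_3^{\mathrm T}DA^s\xi$ for $s=-1,0,1$ are proportional to $0,-2,-12$.

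Take $v=\gamma A^{-1}Dq_3$, with $\gamma>0$ chosen so that $\|v\|=1$. Then $v\perp\xi$ and $w_1\doteq6u_1$, so $(u_3,w_3)\doteq m_0(u_1,w_1)$. Also $q_3^{\mathrm T}A^{-1}p_3\doteq0$, because $g_4\perp d_3$ and, at $h=0$, $d_3=-r_3A^{-1}q_3/\alpha_3$. The vectors $A^{-1}q_3,q_3,Aq_3$ form a basis, so

$$p_3\doteq h\gamma m_0D\xi.$$

As $h\downarrow0$, it follows that

$$\frac{g_4}{r_4}\to-D\xi,\qquad\frac{d_3}{\|d_3\|}\to-Dv,\qquad\frac{h_4}{h}\to m:=m_0\lim_{h\downarrow0}\chi_3.$$

In this limit (2.4) gives $0<\chi_3\leqslant X_3/t_3<X_3$ and $m_0X_3\leqslant X_1=1$. Thus $0<m<1$.

Up to scaling and the symmetry $-D$, three steps act on the starting data by

$$\Phi(\xi,v,h)=\Big(-\frac{Dg_4}{r_4},\,-\frac{Dd_3}{\|d_3\|},\,h_4\Big).$$

Near the chosen data, $g_4$ is $h$ times a smooth nonvanishing vector. So $\Phi$ extends smoothly across $h=0$ and fixes the chosen point $(\xi,v,0)$. Its last component is $h$ times a smooth function whose value there is $m$.

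We use the strong stable manifold theorem [13]: through a fixed point of a smooth map there passes a $C^1$ manifold, tangent to the spectral subspace of the eigenvalues of modulus less than one, whose orbits stay near the fixed point and converge to it. The differential $dh$ is a left eigenvector for $m$, so it does not vanish on this subspace. The manifold therefore contains points with $h>0$ arbitrarily near the fixed point.

Along the orbit of such a point, $\tau_{3j}=m^{j+o(j)}$, while $\tau_{3j+1}$ and $\tau_{3j+2}$ have positive limits. This gives the stated rate, with $c=\frac1{18}\log(1/m)$.

It remains to restore the standard start. Add a cutoff function near $x_1$, supported away from 0 and the later iterates, that changes the gradient at $x_1$ to $-d_1/(\chi_1t_1^2)=g_1+O(h)$. For small $h$, uniform convexity is preserved. The standard start now produces the same $x_2$ and the same vector $\beta_2d_1$, and hence the same iterates. ∎

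The case $\kappa=3+2\sqrt2$ of Theorem 2.2 is not decided here. All our results concern exact line search, under which the parameter $\mu$ has no effect.
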